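# The Exact Price of Fitting Reward and Cost Critics Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe reinforcement learning policy acts on the difference between a reward value and a cost value. This difference can be fitted by one critic or obtained by subtracting two. The analysis of UNIQ exhibits a low-rank flow class in which one critic is exact while two loss-minimizing critics of the same capacity are not. We determine the worst-case size of this gap over all classes closed under scaling, for the best separate fitting rule and at every capacity ratio. Suppose that the two values have norm at most one and that one critic represents their difference. If each separate critic has $R$ times its capacity, the minimax mean squared error of separate fitting over the worst class is exactly
$$\frac{4}{1+\sqrt{8R}}\qquad\text{for every integer }R\ge1.$$
We also give an explicit separate rule whose mean squared error exceeds that of direct fitting by at most $5/\sqrt R$, without assuming that the difference is representable. In the low-rank class, the optimal error is $\Theta(R^{-1/2})$, whereas minimizing the two flow matching losses has worst-case error at least $1/\sqrt2$ for every $R$.

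## 1 Introduction

Many offline safe RL methods estimate reward and cost values with two critics and combine them afterwards. UNIQ (Anonymous, 2026) instead fits the combined target with one flow critic. Theorem 2 of that paper supports this choice with an example. For certain Gaussian targets and a rank-constrained class, the direct fit is exact and the difference of the component fits has error $\Delta>0$.

The example concerns one class, one fitting rule, and equal capacities. Its targets are fitted exactly once the rank limit is doubled. It therefore leaves open whether a better training objective removes the gap, and how much capacity is needed to compensate for it.

We answer both questions by treating separate fitting as a minimax problem. Each critic may use any procedure, knows its own target exactly, and may be a sum of $R$ models from the direct critic's class. The two procedures may be designed together and may share a random seed. Neither sees the other's target.

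Our main contributions are:

- **An exact minimax value.** Over the worst class, optimal separate fitting has mean squared error $4/(1+\sqrt{8R})$ on problems where direct fitting has none (Theorem 1). Guaranteeing error $\varepsilon$ for all classes thus takes about $2\varepsilon^{-4}$ times the capacity.
- **A comparison for all targets.** An explicit rule comes within $5/\sqrt R$ of the squared error of direct fitting, whether or not the combined value lies in the class (Theorem 2). This additive term is optimal within a factor of five.
- **Sharp rates for low-rank critics.** In the class used by UNIQ, singular value shrinkage attains the optimal rate $R^{-1/2}$. The worst-case error of loss minimization does not tend to zero (Theorem 3).

**Related Work.** The closest result is Theorem 2 of Anonymous (2026), together with its extension to small target perturbations. Estimating a difference directly is also a familiar principle for densities and treatment effects (Sugiyama et al., 2013; Künzel et al., 2019), where the limited resource is data. We know of no earlier minimax bound in terms of the capacity ratio. Our proofs draw on Markov chain smoothing (Ball, 1992) and homology covers of graphs (Arzhantseva et al., 2012; Ostrovskii, 2012). Appendix A identifies the borrowed ideas.

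## 2 Problem Setup and Motivation

**Flow critics.** Let $x$ range over a finite set of context–action pairs with a full-support distribution $\mu$. Norms and inner products are those of $L_2(\mu)$, and $\mathbb B$ is its closed unit ball. The reward and cost targets $Y_r,Y_c$ are square integrable, with
$$f=\mathbb E[Y_r\mid x],\qquad g=\mathbb E[Y_c\mid x],\qquad m=f-g.$$
We fix the scale by assuming $f,g\in\mathbb B$.

Let $E$ be independent, centered, square integrable source noise, and let $t$ be independent and uniform on $[0,1]$. For a target $Y$, put $X_t=(1-t)E+tY$. The flow matching loss of a field $v$ is $\mathbb E|v(t,X_t,x)-(Y-E)|^2$ (Lipman et al., 2023). As in Anonymous (2026, Appendix F), a function $h$ specifies the field
$$v_h(t,y,x)=a_ty+b_th(x),\qquad a_t=\frac{2t-1}{d_t},\quad b_t=\frac{1-t}{d_t},\quad d_t=(1-t)^2+t^2.\tag{1}$$

**Lemma 1.** *The flow of $v_h$ has endpoint mean $h$. Its loss is $\big(\int_0^1b_t^2\,dt\big)\|h-\mathbb E[Y\mid x]\|^2$ plus a constant independent of $h$.*

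**Capacity.** A *class* is a nonempty set $\mathcal F\subseteq L_2(\mu)$ closed under multiplication by real scalars. Write $\mathcal F_R$ for the closure of the set of sums of $R$ members, with $\mathcal F_0=\{0\}$. Passing from $\mathcal F$ to $\mathcal F_R$ multiplies by $R$ the rank of a matrix, the number of active features of a sparse linear model, or the width of a one-hidden-layer network. For deeper networks with a linear output layer, it gives ensembles of size $R$.

By Lemma 1, direct fitting of $Y_r-Y_c$ over $\mathcal F$ has error $\operatorname{dist}(m,\mathcal F)$. Call a pair $f,g\in\mathbb B$ *admissible* if $m\in\mathcal F$. For an admissible pair, the direct population minimizer is unique and exact.

**Separate rules.** A *separate rule of capacity $R$* consists of random elements $A(f),B(g)\in\mathcal F_R$, indexed by $f,g\in\mathbb B$ and defined on a common probability space. Define
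$$\operatorname{err}(f,g)=\|A(f)-B(g)-m\|,\qquad \Delta_R(\mathcal F)^2=\inf_{A,B}\ \sup_{(f,g)\text{ admissible}}\mathbb E\operatorname{err}(f,g)^2.\tag{2}$$
Minimizing the two losses over $\mathcal F_R$ is one such rule. Neither $f$ nor $g$ need be close to $\mathcal F_R$, so a good rule must make two possibly large residuals cancel.

## 3 Main Results

We ask how large the unavoidable error can be (Theorem 1), what happens when direct fitting is itself inexact (Theorem 2), and how particular classes behave (Theorem 3 and Proposition 1). All results concern population fitting with fixed targets. Proofs are in the appendices.

### 3.1 The Exact Worst-Case Error

**Theorem 1.** *For every integer $R\ge1$,*
$$\sup_{\mu,\mathcal F}\Delta_R(\mathcal F)^2=\frac4{1+\sqrt{8R}}.\tag{3}$$
*More precisely:*

*(a) Every class has a separate rule of capacity $R$, with $A=B$, such that $\mathbb E\operatorname{err}^2\le4/(1+\sqrt{8R})$ on every admissible pair.*

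*(b) For every $\varepsilon\in(0,1)$, there are a finite input distribution, a class that is a finite union of lines, and a distribution over admissible pairs of $\{\pm1\}$-valued functions with the following property. Every separate rule of capacity $R$ has average squared error at least $(1-\varepsilon)\,4/(1+\sqrt{8R})$. Each of these pairs has $\|m\|^2=4/(1+\sqrt{2R})$.*

Solving (3) for $R$ gives the capacity requirement.

**Corollary 1.** *Let $0<\varepsilon<2$. Every class admits a separate rule with root mean squared error at most $\varepsilon$ on all admissible pairs if and only if $R\ge(4-\varepsilon^2)^2/(8\varepsilon^4)$.*

For example, error $0.1$ requires $R\ge19{,}901$.

In part (b), the direct critic selects one feature from a fixed list and each separate critic selects $R$. For small $\varepsilon$, every separate rule has average squared error above $\|m\|^2/2$. Targets may be deterministic or Gaussian with a fixed variance, so knowing the whole target law gives a rule no further information.

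The hard pairs also arise as Bellman targets. Take a process that ends after one step, with binary reward $(1+f)/2$ and binary cost $(1+g)/2$. Doubling the outputs of a rule for this process gives a rule for $(f,g)$. The lower bound on squared error therefore holds with a factor $1/4$.

### 3.2 Combined Values outside the Class

The rule in Theorem 1(a) comes from a minimax argument and uses a shared seed. The same rate is available from an explicit rule that needs neither shared randomness nor admissibility.

**Theorem 2.** *For every class and every $R\ge1$, two independent runs of Algorithm 1 satisfy*
$$\mathbb E\operatorname{err}(f,g)^2\le\operatorname{dist}(m,\mathcal F)^2+\frac5{\sqrt R}\qquad\text{for all }f,g\in\mathbb B.\tag{4}$$
*There is also a deterministic rule of capacity $R$ with $\operatorname{err}(f,g)\le\operatorname{dist}(m,\mathcal F)+4R^{-1/4}$.*

The right side of (3) is at least $R^{-1/2}$. Hence the constant $5$ cannot be replaced by a constant below $1$, and the minimax error of deterministic rules over the worst class lies between $R^{-1/4}$ and $4R^{-1/4}$.

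### 3.3 Low-Rank and Neural Critics

**Theorem 3.** *Let $\mu$ be uniform on the entries of a matrix whose dimensions are both at least $4Rr$. Let $\mathcal F$ consist of the matrices of rank at most $r$, where $r\ge1$.*

*(a) We have $1/\sqrt{2R}\le\Delta_R(\mathcal F)\le2/\sqrt R$. A deterministic singular value shrinkage satisfies the upper bound.*

*(b) For every $\varepsilon>0$, there is an admissible pair with $\operatorname{rank}(m)=1$ and $\|m\|\le\varepsilon$ such that both component losses have unique minimizers over $\mathcal F_R$, and their difference has error at least $1/\sqrt2-\varepsilon$.*

Part (b) uses the class and fitting rule of Anonymous (2026, Theorem 2). The error remains a constant fraction of the component values at every capacity ratio, and can exceed $\|m\|$ by any factor. The example relies on nearly tied singular values.

A simpler lower bound holds even when the separate critics are not of the form (1).

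**Proposition 1.** *Let $\mu$ be uniform on $12b$ points of the unit circle, with $b\ge1$ an integer, and let $\mathcal F$ consist of the single ReLU units $c(w^\top x-\beta)_+$. Suppose $A$ and $B$ take values in any fixed set of $2^b$ functions. Then some admissible pair has $\mathbb E\operatorname{err}^2\ge1/(12b)=\|m\|^2/4$.*

This covers the endpoint means of any flow architecture stored in $b$ bits.

## 4 An Explicit Separate Rule

Algorithm 1 averages several penalized fits to an adjusted target. Define
$$k(p)=\inf\{j:p\in\mathcal F_j\},\qquad M(y)=\min_p\Big\{\tfrac12\|y-p\|^2+\lambda k(p)\Big\},\tag{5}$$
and let $\mathcal P(y)$ be the set of minimizers. Adding a member of $\mathcal F$ to $y$ changes $M(y)$ by at most $\lambda$, whatever the norm of that member. This property keeps the reward and cost residuals close.

**Algorithm 1.** Given a target mean $f\in\mathbb B$ and a capacity $R$:

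1. **Parameters.** Set $n=\lfloor\sqrt R\rfloor$ and $\lambda=2n/R$.
2. **Adjusted target.** Let $y_f$ minimize the strongly convex function $\|y-f\|^2-M(y)$.
3. **Mixture.** Choose a finitely supported distribution on $\mathcal P(y_f)$ with mean $\bar p_f=2f-y_f$.
4. **Output.** Return the average of $n$ independent draws from this distribution.

Appendix E shows that these steps are well defined and that the output lies in $\mathcal F_R$. We do not claim that (5) can be solved efficiently for every class.

## 5 Conclusion

The worst-case advantage of direct critic fitting persists under every separate training rule and at every finite capacity ratio, and (3) gives its exact size. The extremal classes are sparse linear classes that depend on $R$. Low-rank classes admit a faster rate, which loss minimization does not attain. The sharp rate for standard neural classes and the exact constant for deterministic rules remain open.

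## A Extended Related Work

### A.1 Agreement and stability

Eaton et al. (2026) bound the disagreement between models trained independently on the same distribution, which corresponds to $m=0$. For neural networks, their bound is the drop in optimal risk when the size doubles, up to a constant. Cohen et al. (2020) study approximation that is stable under perturbations of small norm. Problem (2) asks for residuals that are stable under perturbations of small *capacity*, whose norm may be large.

Körner and Marton (1979) recover the modulo-two difference of two sources from short separate descriptions, using a general decoder. Our lower bounds concern critics that are subtracted and do not apply to general decoders.

### A.2 Sources of the techniques

Smoothing along a reversible chain comes from the theory of Markov cotype (Ball, 1992; Mendel & Naor, 2014). The graph in Appendix D is the $\mathbb Z/2$-homology cover used by Arzhantseva et al. (2012) and Ostrovskii (2012). Lemma 3 is a form of their local isometry property. Willett (2011) showed that large girth obstructs local averaging in the sense of property A. What we add is the connection to critic fitting, the weighted tree of Appendix C, and the matching lower bound for arbitrary linear combinations.

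The sampling step of Algorithm 1 is Maurey's method (Pisier, 1981). Appendix F uses the cube inequality of Enflo (1969) and the garrote of Breiman (1995). The sensitivity of truncated singular value decompositions near ties is well known (Breiding & Vannieuwenhoven, 2021). Our example is modeled on the orthogonality catastrophe (Anderson, 1967), with graded couplings as in Wilson (1975) and the two pairings of Su et al. (1979).

## B Proof of Lemma 1

This is the computation of Anonymous (2026, Appendix F.2) without its Gaussian assumption. Since $ta_t+b_t=1$, the solution of the ODE started at $E$ is $th(x)+\sqrt{d_t}\,E$. Its endpoint mean is $h(x)$. The same identity gives
$$\mathbb E[Y-E-a_tX_t\mid t,x]=b_t\,\mathbb E[Y\mid x].$$
The loss is $\mathbb E|b_th(x)-(Y-E-a_tX_t)|^2$, so the bias–variance decomposition given $(t,x)$ proves the claim. □

## C The Upper Bound in Theorem 1

In this appendix and the next, set
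$$s=\sqrt{2R},\qquad \rho=\frac{s-1}{s+1}\in(0,1).\tag{6}$$
The value in (3) is $4/(2s+1)$. In a rooted tree, $a^-$ denotes the parent of $a$ and $d(a,b)$ denotes distance.

### C.1 A weighted tree with $R$ edges

Let $n$ be the least integer with $n(n+1)/2\ge R$. Attach $n$ paths, called legs, to a root $o$. Their lengths are
$$\ell_j=j\quad(1\le j<n),\qquad \ell_n=R-n(n-1)/2\in\{1,\dots,n\}.$$
The resulting tree $\mathcal T$ has $R$ edges. Since $s^2=n(n-1)+2\ell_n$, we have $|s-n|<1/2$.

For vectors $u=(u_a)_{a\in\mathcal T}$, define
$$e(u)=\varphi\Big(su_o+\sum_{a\ne o}(u_a-\rho u_{a^-})\Big),\qquad \varphi=\frac{s+1}{s(2s+1)}.\tag{7}$$
The coefficients sum to $\varphi(s+R(1-\rho))=1$. Hence $u_o-e(u)$ is a linear combination of the $R$ differences $u_a-u_{a^-}$.

Join two copies of $\mathcal T$ by an edge between their roots. Give the first copy the coefficients of (7) and the second their negatives. Denote these coefficients by $c_a$ and define
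$$\Phi(z)=\sum_{a,b}c_ac_b\,z^{d(a,b)}.$$

**Lemma 2.** *For every $z\in[-1,1]$, $\Phi(z)\le4/(2s+1)$.*

*Proof.* **Orthogonal expansion.** Place unit vectors with inner product $z$ at the two roots. At the other vertices put $u_a=zu_{a^-}+\sqrt{1-z^2}\,\xi_a$, where the $\xi_a$ are orthonormal and orthogonal to both root vectors. Then $\langle u_a,u_b\rangle=z^{d(a,b)}$, so $\Phi(z)=\|\sum_ac_au_a\|^2$.

Put $\delta=z-\rho$. For $a\in\mathcal T$, let $S_a=\sum_bz^{d(a,b)-1}$, summed over strict descendants $b$ of $a$, and write $S=S_o$. Since $u_b-\rho u_{b^-}=\delta u_{b^-}+\sqrt{1-z^2}\,\xi_b$,
$$e(u)=\varphi\Big((s+\delta S)u_o+\sqrt{1-z^2}\sum_{a\ne o}(1+\delta S_a)\xi_a\Big).$$
Therefore
$$\frac{\Phi(z)}{2\varphi^2}=(1-z)(s+\delta S)^2+(1-z^2)\sum_{a\ne o}(1+\delta S_a)^2.\tag{8}$$

**Factorization.** Write $[k]=1+z+\dots+z^{k-1}$, with $[0]=0$. Then $S=\sum_j[\ell_j]$, and on a leg of length $\ell$ the values $S_a$ are $[0],\dots,[\ell-1]$. Define
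$$U=\sum_{a\ne o}S_a,\qquad W=\sum_j[\ell_j]^2,\qquad N=(1-z)S=n-\sum_jz^{\ell_j}.$$
Sum the identities $(1-z)[k]=1-z^k$ and $[k+1]^2-z^2[k]^2=2[k+1]-1$ over $0\le k<\ell_j$ and over $j$. This gives
$$(1-z)U=R-S,\qquad (1-z^2)\sum_{a\ne o}S_a^2=2U+2S-R-W.\tag{9}$$
Using (9) and $s^2=2R$, the right side of (8) becomes
$$R\big[2(1-z)+1-z^2+2\delta(1+z)\big]+2\delta S\big[(1-z)s-(1+z)\big]+\delta^2\big[NS+2U+2S-R-W\big].$$
The first bracket equals $(1-\rho)(3+\rho)+\delta^2$, and the second equals $-(s+1)\delta$. Also $2\varphi^2R(1-\rho)(3+\rho)=4/(2s+1)$. Thus
$$\Phi(z)=\frac4{2s+1}+2\varphi^2\delta^2Q,\qquad Q=2U-W+(N-2s)S.\tag{10}$$
It remains to prove $Q\le0$.

**The case $0\le z\le1$.** Let $n_k$ be the number of vertices at depth $k$. Then
$$S=\sum_{k\ge1}n_kz^{k-1},\qquad U=\sum_{k\ge1}\Big(\sum_{j>k}n_j\Big)z^{k-1}.$$
Every leg length from one to the maximum occurs. So $n_k$ decreases strictly from $n_1=n$ until it reaches zero, and $\sum_{j>k}n_j\le n_k(n_k-1)/2$. It follows that $2U\le(n-1)S$. Moreover, $W\ge S$ because $[\ell_j]\ge1$, and $N\le n$. Hence $Q\le2(n-1-s)S\le0$.

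**The case $-1\le z<0$.** The first identity in (9) gives
$$(1-z)Q=(N-s)^2-2S-(1-z)W.\tag{11}$$
Write $N=n+\theta$, where $\theta=-\sum_{j=1}^{n-1}z^j-z^{\ell_n}$. The alternating sum $-\sum_{j=1}^{n-1}z^j$ lies in $[0,1]$, so $\theta\in[-1,2]$ and $N\ge0$.

Since $1-z\le2$, we have $2S\ge N$. Cauchy–Schwarz gives $(1-z)W\ge(1-z)S^2/n\ge N^2/(2n)$. These two lower bounds sum to at least $3n/2+2\theta$. Together with $|N-s|\le|\theta|+1/2$, this yields
$$(1-z)Q\le(|\theta|+\tfrac12)^2-2\theta-\tfrac32n.$$
There are three cases:

- If $n\ge3$, the right side is at most $17/4-9/2<0$.
- If $n=2$, then $\theta\in[0,2]$ and it is at most $9/4-3<0$.
- If $n=1$, then $\theta\in[0,1]$ and it is at most $1/4-3/2<0$. □

### C.2 Proof of Theorem 1(a)

**A finite game.** Fix a finite set $V\subset\mathbb B$. A *tree rule* assigns to each $f\in V$ a labeling $u^f:\mathcal T\to V$ with root label $f$, such that adjacent labels form admissible pairs. It outputs
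$$A(f)=B(f)=f-e(u^f).$$
By the observation after (7), this output lies in $\mathcal F_R$. Its norm is at most a constant $C_R$ depending only on $R$.

There are finitely many tree rules, and all have zero error when $f=g$. We show that, for each distribution $\nu$ on admissible pairs of distinct points of $V$, some tree rule has average squared error at most $4/(2s+1)$. The error is symmetric in $f$ and $g$, so we may assume that $\nu$ is symmetric.

**A response to each distribution.** Let $\pi$ be the marginal of $\nu$. On its support, $P(f,g)=\nu(f,g)/\pi(f)$ is a reversible Markov kernel. Independently for each $f$ in the support, label the root by $f$ and draw each child's label from $P$ at its parent's label. Use constant labelings for the other points of $V$.

Now draw $(f,g)\sim\nu$ and join their labeled trees at the roots. By reversibility, the labels along any simple path form a stationary $P$-chain. Let $\iota(f)=f$, viewed as an element of $L_2(\pi;L_2(\mu))$. The operator $P$ is a self-adjoint contraction on this space, so
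$$\mathbb E\langle u_a,u_b\rangle=\langle\iota,P^{d(a,b)}\iota\rangle=\int_{[-1,1]}z^{d(a,b)}\,\omega(dz).$$
Here $\omega$ is the spectral measure of $\iota$, which is nonnegative with mass $\mathbb E_\pi\|f\|^2\le1$. Lemma 2 gives
$$\mathbb E\operatorname{err}(f,g)^2=\int\Phi\,d\omega\le\frac4{2s+1}.$$
Some realization of the labelings does at least as well against $\nu$. By von Neumann's minimax theorem, a single distribution over tree rules satisfies the bound for every admissible pair in $V$.

**Extension to the ball.** The set $K=\{p\in\mathcal F_R:\|p\|\le C_R\}$ is compact. Thus $K^{\mathbb B}$ is compact Hausdorff, and its Radon probability measures form a weak-* compact set. For each admissible pair, the requirement $\mathbb E\operatorname{err}^2\le4/(2s+1)$ defines a closed subset. Any finitely many of these subsets intersect: use the rule above for a suitable $V$ and output zero elsewhere. By compactness they all intersect, and a measure in the intersection is the required rule. □

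## D The Lower Bound in Theorem 1

### D.1 The construction

Keep the constants (6). Set $L=4R+2$ and choose integers $w\ge1$ and $q$ with
$$\eta:=L\rho^w(1-\rho)^{-L^2}\le\varepsilon/2,\qquad q\ge4R/\varepsilon.$$
Put $D=Lw$. Finite $q$-regular graphs of arbitrarily large girth exist for every $q\ge3$ (Erdős & Sachs, 1963). Fix one, $G$, with girth greater than $2D+1$, edge set $\mathcal E$, and a distinguished vertex $v_0$.

The inputs are $x\in\{\pm1\}^{\mathcal E}$. Under $\mu$, the coordinates are independent with mean $\rho$. For $\sigma\subseteq\mathcal E$, let $\chi_\sigma(x)=\prod_{e\in\sigma}x_e$. Then
$$\langle\chi_\sigma,\chi_\tau\rangle=\rho^{|\sigma\triangle\tau|}.\tag{12}$$

Let $\Omega$ consist of the edge sets $\sigma$ whose set of odd-degree vertices is $\{v_0\}\triangle\{v\}$ for some vertex $v$. This vertex is unique, and we denote it by $v(\sigma)$. Join $\sigma,\tau\in\Omega$ when $|\sigma\triangle\tau|=1$. The neighbors of $\sigma$ are obtained by toggling an edge incident to $v(\sigma)$, so $\Omega$ is $q$-regular. Define
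$$\mathcal F=\{c(\chi_\sigma-\chi_\tau):c\in\mathbb R,\ \sigma\text{ and }\tau\text{ adjacent in }\Omega\}.$$
Then $\mathcal F_R$ consists of the linear combinations of at most $R$ such differences, a finite union of subspaces.

The hard pair is $(f,g)=(\chi_\sigma,\chi_\tau)$ for a uniformly random ordered adjacent pair $(\sigma,\tau)$. It is admissible, and $\|m\|^2=2(1-\rho)=4/(s+1)$.

**Lemma 3.** *For $\sigma\in\Omega$, the set $T_\sigma=\{a\in\Omega:|a\triangle\sigma|\le D\}$ induces a tree in which $d(a,b)=|a\triangle b|$.*

*Proof.* For $a\in T_\sigma$, the edge set $a\triangle\sigma$ contains no cycle, and its odd-degree vertices are $\{v(a)\}\triangle\{v(\sigma)\}$. It is therefore a simple path from $v(\sigma)$ to $v(a)$, possibly empty. Conversely, each simple path from $v(\sigma)$ of length at most $D$ gives a member of $T_\sigma$.

The ball of radius $D$ about $v(\sigma)$ in $G$ is a tree. Hence $a\mapsto v(a)$ is a bijection from $T_\sigma$ onto this ball, and $a\triangle b$ is the path joining $v(a)$ and $v(b)$ in it. □

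**Lemma 4.** *Let $u=\sum_{a\in I}c_a\chi_a$ and $u'=\sum_{b\in I'}c'_b\chi_b$, with $|I|,|I'|\le L$. If $|a\triangle b|\ge w$ for all $a\in I$ and $b\in I'$, then $|\langle u,u'\rangle|\le\eta\|u\|\|u'\|$.*

*Proof.* Choose a set $J$ of at most $L^2$ coordinates such that the sets $a\cap J$, $a\in I$, are distinct. Given the coordinates outside $J$, $u$ is a combination of distinct characters on $\{\pm1\}^J$ with coefficients $\pm c_a$. These characters are orthonormal under the uniform law. The law of $x_J$ dominates $(1-\rho)^{|J|}$ times the uniform law, so
$$\|u\|^2\ge(1-\rho)^{L^2}\sum_ac_a^2\ge\frac{(1-\rho)^{L^2}}{L}\Big(\sum_a|c_a|\Big)^2.$$
The same holds for $u'$. Finally, (12) gives $|\langle u,u'\rangle|\le\rho^w\sum_a|c_a|\sum_b|c'_b|$. □

### D.2 Proof of Theorem 1(b)

By conditioning on the seed, we may assume that the rule is deterministic. For each $\sigma$, fix representations of $A(\chi_\sigma)$ and $B(\chi_\sigma)$ that each use at most $R$ edges of $\Omega$.

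**Most pairs are unblocked.** For adjacent $\sigma,\tau$, say that $a$ is on the side of $\tau$ if $|a\triangle\tau|<|a\triangle\sigma|$, and on the side of $\sigma$ otherwise. Say that $A$ *blocks* $(\sigma,\tau)$ if $A(\chi_\sigma)$ uses an edge of $T_\sigma$ with an endpoint on the side of $\tau$. Define blocking by $B$ in the same way, with the roles of $\sigma$ and $\tau$ exchanged.

Each edge of $T_\sigma$ lies in one branch at $\sigma$. So $A$ blocks at most $R$ of the $q$ pairs starting at $\sigma$, and $B$ blocks at most $R$ of the $q$ pairs ending at $\tau$. A random pair is therefore unblocked with probability at least $1-2R/q\ge1-\varepsilon/2$. Fix such a pair.

**Distant edges do not help.** Define the height of $a$ as $\min\{|a\triangle\sigma|,|a\triangle\tau|\}$. The edges used by $A(\chi_\sigma)$ and $B(\chi_\tau)$ have at most $4R$ endpoints. Hence some interval $(jw,(j+1)w]$ with $0\le j<L$ contains none of their heights.

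Call a point *near* if its height is at most $jw$, and *far* if its height exceeds $(j+1)w$. Each used edge has two near ends or two far ends. Near points lie in $T_\sigma\cap T_\tau$ and have Hamming distance greater than $w$ from far points.

Let $A_0$ and $B_0$ be the parts of the two outputs carried by near edges, and put
$$u=(\chi_\sigma-A_0)-(\chi_\tau-B_0).$$
Then $\operatorname{err}=\|u+u'\|$, where $u'$ involves only far points. By Lemma 4,
$$\operatorname{err}^2\ge\|u\|^2-2\eta\|u\|\|u'\|+\|u'\|^2\ge(1-\eta^2)\|u\|^2.\tag{13}$$

**Separating the two sides.** Delete the edge $\sigma\tau$ from $T_\sigma$, and root the two components at $\sigma$ and $\tau$. Since the pair is unblocked, the edges of $A_0$ lie in the first component and those of $B_0$ in the second. For a nonroot vertex $a$, set
$$\xi_a=\frac{\chi_a-\rho\chi_{a^-}}{\sqrt{1-\rho^2}}.$$
By (12) and Lemma 3, $\xi_a$ is a unit vector orthogonal to $\chi_b$ for every $b\in T_\sigma$ other than $a$ and its descendants. Thus the $\xi_a$ are orthonormal and orthogonal to $\chi_\sigma$ and $\chi_\tau$.

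Write $\chi_\sigma-A_0=\alpha\chi_\sigma+\zeta$ and $\chi_\tau-B_0=\beta\chi_\tau+\zeta'$, where $\zeta$ and $\zeta'$ are combinations of the $\xi_a$ in their respective components. Then
$$\begin{aligned}\|u\|^2&=\alpha^2+\beta^2-2\rho\alpha\beta+\|\zeta\|^2+\|\zeta'\|^2\\&\ge\big[(1-\rho)\alpha^2+\|\zeta\|^2\big]+\big[(1-\rho)\beta^2+\|\zeta'\|^2\big].\end{aligned}\tag{14}$$

**A vector orthogonal to the used features.** Let $I$ be the set of vertices $a$ such that $A_0$ uses the edge $aa^-$, so $|I|\le R$. On the component of $\sigma$, define numbers $y_a\in(0,1]$ by
$$y_\sigma=1,\qquad y_a=y_{a^-}\ \ (a\in I),\qquad y_a=\rho y_{a^-}\ \ (a\notin I).$$
Put
$$y=\chi_\sigma+s^{-1/2}\sum_{a\in I}y_a\xi_a.$$
We claim that $\langle y,\chi_a\rangle=y_a$ throughout this component. This holds at the root. Since $\sqrt{(1-\rho^2)/s}=1-\rho$, induction gives
$$\langle y,\chi_a\rangle=\rho y_{a^-}+\sqrt{1-\rho^2}\,\langle y,\xi_a\rangle=\rho y_{a^-}+(1-\rho)y_a\mathbf 1\{a\in I\}=y_a.$$

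In particular, $y$ is orthogonal to $\chi_a-\chi_{a^-}$ for $a\in I$, and hence to $A_0$. Also $\|y-\chi_\sigma\|^2\le R/s=s/2$. Therefore
$$1=\langle y,\chi_\sigma-A_0\rangle\le\alpha+\sqrt{s/2}\,\|\zeta\|\le\Big(\frac1{1-\rho}+\frac s2\Big)^{1/2}\big((1-\rho)\alpha^2+\|\zeta\|^2\big)^{1/2}.$$
Because $1/(1-\rho)=(s+1)/2$, the first bracket in (14) is at least $2/(2s+1)$. The same argument applies to the second. By (13), the average squared error is at least
$$(1-\varepsilon/2)(1-\eta^2)\,\frac4{2s+1}\ge(1-\varepsilon)\,\frac4{2s+1}.$$
This proves part (b). Parts (a) and (b) together give (3). □

## E Proof of Theorem 2

**The algorithm is well defined.** The function $k$ in (5) is lower semicontinuous and subadditive, and $k(cp)\le k(p)$ for real $c$. Thus the minimum in (5) is attained. Comparison with $p=0$ shows that every $p\in\mathcal P(y)$ satisfies
$$\|p\|\le2\|y\|,\qquad k(p)\le\|y\|^2/(2\lambda).\tag{15}$$

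The function
$$\Psi(y)=\tfrac12\|y\|^2-M(y)=\max_p\big\{\langle y,p\rangle-\tfrac12\|p\|^2-\lambda k(p)\big\}$$
is finite and convex. By (15), the maximum can locally be restricted to a fixed compact set on which $k$ is finite.

We use the following standard rule (Hiriart-Urruty & Lemaréchal, 2001, Section D.4.4). For a finite-valued maximum of affine functions indexed upper semicontinuously by a compact set, the subdifferential is the convex hull of the active slopes. It gives $\partial\Psi(y)=\operatorname{conv}\mathcal P(y)$.

Up to a constant, Step 2 minimizes $\Psi(y)+\frac12\|y-2f\|^2$. Its optimality condition is $2f-y_f\in\operatorname{conv}\mathcal P(y_f)$, as Step 3 requires.

**Variance and capacity.** Optimality under rescaling gives $\|p\|^2=\langle y_f,p\rangle$ for each $p\in\mathcal P(y_f)$. A draw $p$ from Step 3 therefore satisfies
$$\mathbb E\|p-\bar p_f\|^2=\langle y_f,\bar p_f\rangle-\|\bar p_f\|^2=\tfrac12\|f\|^2-2\|\bar p_f-f/2\|^2\le\tfrac12.\tag{16}$$
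The left side is nonnegative, so $\|\bar p_f-f/2\|\le1/2$ and $\|y_f\|\le2$. By (15), each draw has $k(p)\le2/\lambda=R/n$. The average of $n$ draws thus lies in $\mathcal F_R$.

**Stability of the mean residual.** Put $h_f=f-\bar p_f$, so that $y_f=f+h_f$ and $y_f-\bar p_f=2h_f$. Use each $p\in\mathcal P(y_f)$ as a competitor at $y_f+v$ and average over the mixture. For every $v$,
$$M(y_f+v)\le M(y_f)+2\langle h_f,v\rangle+\tfrac12\|v\|^2.\tag{17}$$

Fix $h\in\mathcal F$. Subadditivity of $k$ gives $|M(y\pm h)-M(y)|\le\lambda$ for all $y$. Set
$$d=h_f-h_g,\qquad v=y_f-y_g-h=(m-h)+d.$$
Apply (17) at $y_f$ with $-v$ and at $y_g$ with $v$:
$$\begin{aligned}M(y_g)-\lambda&\le M(y_g+h)\le M(y_f)-2\langle h_f,v\rangle+\tfrac12\|v\|^2,\\ M(y_f)-\lambda&\le M(y_f-h)\le M(y_g)+2\langle h_g,v\rangle+\tfrac12\|v\|^2.\end{aligned}$$
Adding gives $-2\lambda\le\|v\|^2-2\langle d,v\rangle=\|m-h\|^2-\|d\|^2$. Taking the infimum over $h$,
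$$\|h_f-h_g\|^2\le\operatorname{dist}(m,\mathcal F)^2+2\lambda.\tag{18}$$

**Total error.** For independent runs, (16) and (18) give
$$\mathbb E\operatorname{err}^2\le\operatorname{dist}(m,\mathcal F)^2+\frac{4n}R+\frac1n.$$
Since $n/\sqrt R\in[1/2,1]$, the last two terms sum to at most $5/\sqrt R$. This proves (4).

For the deterministic rule, use (16) to choose for each $f$ an outcome within $(2n)^{-1/2}\le R^{-1/4}$ of $\bar p_f$. The triangle inequality, (18), and $\sqrt{2\lambda}\le2R^{-1/4}$ give the stated bound. □

## F Low-Rank and Neural Critics

### F.1 A cube inequality

Let $T_1,\dots,T_k\in\mathcal F$ be orthogonal, each with squared norm $1/k$. For $\sigma\in\{\pm1\}^k$, put $f_\sigma=\sum_i\sigma_iT_i$. Let $C_\sigma=A(f_\sigma)$ if $\prod_i\sigma_i=1$, and $C_\sigma=B(f_\sigma)$ otherwise.

**Lemma 5.** *For uniform $\sigma$, some admissible pair satisfies*
$$\mathbb E\operatorname{err}^2\ge\frac1k\,\mathbb E\|2f_\sigma-(C_\sigma-C_{-\sigma})\|^2.$$

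*Proof.* Fix the seed and put $e_\sigma=f_\sigma-C_\sigma$. Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. Each $\|e_\sigma-e_{\sigma^i}\|$ is the error on an admissible pair. In terms of the Walsh coefficients $\hat e_I$ of $\sigma\mapsto e_\sigma$,
$$\sum_i\mathbb E_\sigma\|e_\sigma-e_{\sigma^i}\|^2=4\sum_I|I|\,\|\hat e_I\|^2\ge4\sum_{|I|\text{ odd}}\|\hat e_I\|^2=\mathbb E_\sigma\|e_\sigma-e_{-\sigma}\|^2.$$
This is Enflo's inequality. Average over the seed and take the pair with the largest expected squared error. □

### F.2 Proof of Theorem 3(a)

Rescaling lets us use the Frobenius norm. The class $\mathcal F_R$ consists of the matrices of rank at most $Rr$.

**Lower bound.** Take $k=4R$, and let the $T_i$ be multiples of disjoint $r\times r$ identity blocks. The matrix $2f_\sigma$ has $4Rr$ equal nonzero singular values and squared norm $4$. The matrix $C_\sigma-C_{-\sigma}$ has rank at most $2Rr$. By the Eckart–Young theorem, their squared distance is at least $2$. Lemma 5 gives $\Delta_R(\mathcal F)^2\ge1/(2R)$.

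**Upper bound.** Put $\lambda=(Rr)^{-1/2}$. Define $\psi(z)=z$ for $|z|\le\lambda$ and $\psi(z)=\lambda^2/z$ otherwise. Let $A=B$ replace each singular value $z$ by $z-\psi(z)$. At most $Rr$ singular values of a matrix in $\mathbb B$ exceed $\lambda$, so the output lies in $\mathcal F_R$.

Let $u(z)=(z-i\lambda)/(z+i\lambda)$. For $|z|,|z'|\le\lambda$,
$$|u(z)-u(z')|=\frac{2\lambda|z-z'|}{\sqrt{(z^2+\lambda^2)(z'^2+\lambda^2)}}\ge\frac{|z-z'|}\lambda.$$
For all real $z$, $u(\psi(z))=-|\operatorname{Re}u(z)|+i\operatorname{Im}u(z)$, which is a 1-Lipschitz function of $u(z)$. Hence
$$|\psi(z)-\psi(z')|\le\lambda|u(z)-u(z')|\qquad\text{for all real }z,z'.\tag{19}$$

For symmetric matrices $X,X'$ with orthonormal eigenpairs $(z_i,v_i)$ and $(z'_j,v'_j)$, and any function $\phi$,
$$\|\phi(X)-\phi(X')\|_F^2=\sum_{i,j}|\phi(z_i)-\phi(z'_j)|^2\langle v_i,v'_j\rangle^2.\tag{20}$$
Take $X=\begin{pmatrix}0&f\\f^\top&0\end{pmatrix}$ and define $X'$ from $g$ in the same way. Since $\psi$ is odd, $\psi(X)$ has off-diagonal blocks $f-A(f)$ and its transpose, and zero diagonal blocks.

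For an admissible pair, $X-X'$ has rank at most $2r$. By the resolvent identity, so does $u(X)-u(X')$. As a difference of unitary matrices, it has operator norm at most $2$. Equations (19) and (20) now give
$$2\operatorname{err}^2=\|\psi(X)-\psi(X')\|_F^2\le\lambda^2\|u(X)-u(X')\|_F^2\le8r\lambda^2=8/R.\qquad\square$$

### F.3 Proof of Theorem 3(b)

Put $n=Rr$. For small $\eta>0$, let $J$ be the symmetric tridiagonal $2n\times2n$ matrix with zero diagonal and $J_{i,i+1}=\eta^{i+1}$. Let $J'=J+e_1e_1^\top$. We compute their matrix signs as $\eta\to0$.

**Block elimination.** Suppose the leading block is $b\begin{pmatrix}c&1\\1&0\end{pmatrix}$ with $b>0$, and its second index is coupled to the next index by $\eta b$. Eliminating the block uses multipliers $\eta$ and $-c\eta$ and leaves $c\eta^2b$ on the next diagonal entry. The next block therefore has the same form, with the same $c$ and with $b$ replaced by $\eta^2b$.

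For $J$, this applies with $c=0$. For $J'$, first eliminate the scalar pivot $1$, with multiplier $\eta^2$. The recursion then applies with $c=-\eta$ and ends in a negative scalar pivot.

Each matrix thus factors as $LDL^\top$, with $D$ block diagonal and invertible and with $L\to I$. By Sylvester's law of inertia, each has $n$ positive and $n$ negative eigenvalues. The limits of $\operatorname{sign}D$ are as follows:

- For $J$, the limit $\Sigma$ has ones at positions $(2j-1,2j)$ and their transposes.
- For $J'$, the limit $\Sigma'$ has $1$ at $(1,1)$, $-1$ at $(2n,2n)$, and ones at positions $(2j,2j+1)$ and their transposes.

All other entries vanish. The two supports are disjoint, so $\|\Sigma-\Sigma'\|_F^2=4n$.

**Removing $L$.** Let $Du=zu$ and $LDL^\top v=z'v$, for unit vectors $u,v$ and $zz'<0$. Then
$$z'\,v^\top L^{-\top}u=z\,v^\top Lu.$$
So $v^\top L^{-\top}u$ and $v^\top Lu$ have opposite signs or both vanish. Each equals $v^\top u+o(1)$, uniformly in $u$ and $v$, which forces $v^\top u=o(1)$. By (20), $\operatorname{sign}(LDL^\top)-\operatorname{sign}D\to0$.

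Let $P,P'$ be the projections onto the positive eigenspaces of $J,J'$. Since $\operatorname{sign}J=2P-I$ and $\operatorname{sign}J'=2P'-I$, we have shown that $\|P-P'\|_F^2\to n$.

**The targets.** Fix $\eta$ with $\|P-P'\|_F/\sqrt{2n}>1/\sqrt2-\varepsilon$. Set
$$f=c_\tau(I+\tau J'),\qquad g=c_\tau(I+\tau J),$$
where $c_\tau>0$ makes the larger norm equal to one, and pad with zeros to the required dimensions.

For small $\tau>0$, both blocks are positive definite, with a strict gap after the $n$th eigenvalue. By Lemma 1 and the Eckart–Young theorem, the unique loss minimizers are $fP'$ and $gP$. As $\tau\to0$, we have $c_\tau\to(2n)^{-1/2}$, and the rank-one matrix $m=c_\tau\tau e_1e_1^\top$ tends to zero. The error tends to $\|P'-P\|_F/\sqrt{2n}$. A sufficiently small $\tau$ proves the claim. □

### F.4 Proof of Proposition 1

Put $k=12b$. A line separates each input point from the others, so its indicator $T_i$ is a single ReLU unit on the input set. Apply Lemma 5 to these indicators. Each of its pairs has $\|m\|^2=4/k$.

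The function $Z=C_\sigma-C_{-\sigma}$ ranges over a fixed set of at most $4^b$ functions. With the convention $\operatorname{sign}0=1$, counting sign disagreements gives
$$\|2f_\sigma-Z\|^2\ge2\big(1-\langle f_\sigma,\operatorname{sign}Z\rangle\big).$$
For a fixed sign vector $v$, the variable $\langle f_\sigma,v\rangle$ is centered and sub-Gaussian with variance proxy $1/k$. The expected maximum of $4^b$ such variables is at most $\sqrt{2\ln(4^b)/k}<1/2$. Hence $\mathbb E\|2f_\sigma-Z\|^2\ge1$, and Lemma 5 gives a pair with $\mathbb E\operatorname{err}^2\ge1/k$. □
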